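\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Eu}{\mathrm{Eu}}
\newcommand{\IT}{\mathrm{IT}}
\newcommand{\bX}{\bar X}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\law}{\xrightarrow[N\to\infty]{\mathrm{law}}}

\title{Stable limits and sharp sampling conditions for the\\ discretized maximum likelihood estimator\\ of a threshold CKLS process}
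\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study a stationary threshold Chan-Karolyi-Longstaff-Sanders process with known thresholds and exponents. Near the origin it is a Cox-Ingersoll-Ross process with Feller index $\nu>1$. It is linearly mean reverting at infinity and has a finite fourth moment. Mazzonetto and Nieto obtained a central limit theorem for the discretized maximum likelihood estimator of the drift when $\nu>2$ and the horizon $T_N$ and the largest lag $\Delta_N$ satisfy $T_N\to\infty$ and $T_N\Delta_N\to0$. We show that this theorem remains true for $\nu\ge4/3$ and is false for every $\nu\in(1,4/3)$. Both facts follow from a limit theorem on arbitrary deterministic grids with $T_N\to\infty$ and $\Delta_N\to0$. The estimation error consists of a Gaussian term, a bias caused by the jumps of the drift and, for $\nu<2$, an independent $\nu$-stable term caused by the observations closest to zero. When the drift has a jump, we deduce a necessary and sufficient condition on the grid for the central limit theorem. In that case the best rate that this estimator reaches with $N$ observations, over all such grids, is $N^{\min(1/4,\,1-1/\nu)}$.

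\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
X_t=X_0+\int_0^t\big(a(X_u)-b(X_u)X_u\big)\vd u+\int_0^t\sigma(X_u)X_u^{\gamma(X_u)}\vd B_u,\qquad t\ge0,
\end{equation}
where $a,b,\sigma,\gamma$ are step functions. Their jump points are called \emph{thresholds}, and between two thresholds $X$ is a Chan-Karolyi-Longstaff-Sanders (CKLS) diffusion~\cite{CKLS}. This is the \emph{threshold CKLS} (T-CKLS) process of Mazzonetto and Nieto~\cite{MN}. We are concerned with the case in which the regime next to the origin is of Cox-Ingersoll-Ross (CIR) type, with drift $a_0-b_0x$ and volatility $\sigma_0\sqrt x$. The behavior at the origin is then governed by the \emph{Feller index}
\[
\nu:=2a_0/\sigma_0^2 .
\]

Likelihood methods for threshold diffusions were developed in~\cite{Kut,SuChan,LP20} for continuous observations and in~\cite{MP,MN} for discrete ones. For the T-CKLS process, the maximum likelihood estimator (MLE) of the drift from a continuous trajectory is asymptotically normal for $\nu>1$, under conditions on the last regime~\cite[Theorem~3.5]{MN}. The main result of that paper, \cite[Theorem~4.4]{MN}, gives the same limit for a discretized MLE under two further restrictions. The horizon $T_N$ and the largest lag $\Delta_N$ must satisfy $T_N\Delta_N\to0$. The stationary law must have a finite moment of some order below $-2$, which means $\nu>2$.

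The restriction $\nu>2$ is also present without thresholds. It appears in the results on discretized MLEs for the CIR process by Ben Alaya and Kebaier~\cite{BAK} and by Chernova, Dehtiar, Mishura and Ralchenko~\cite{CDMR}, while the Gaussian quasi-likelihood estimator is treated in~\cite{CHM} for $\nu>5$. The difficulty lies in the Riemann sums of $1/X$. This function is square integrable only for $\nu>2$, so bounds such as those of~\cite{AC} do not apply for smaller $\nu$. Recently Ning~\cite{Ning} proved that the sampled CIR experiment is locally asymptotically normal for every $\nu>1$, and Ning and Shimizu~\cite{NS} treated CKLS exponents in $(1/2,1)$. These results do not describe the discretized MLE for $1<\nu\le2$, and we know of no limit law for it in that range, with or without thresholds.

In this paper we find that limit law. Throughout, $X$ is stationary with a finite fourth moment, $\nu>1$, the coefficient $b$ is positive in the last regime, and the grids are deterministic with $T_N\to\infty$ and $\Delta_N\to0$. Theorem~\ref{thm:main} splits the estimation error into three terms. For $N$ equal lags their orders are
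\[
T_N^{-1/2}\ \ \text{(Gaussian)},\qquad \Delta_N^{1/2}\ \ \text{(deterministic)},\qquad N^{-(1-1/\nu)}\ \ \text{($\nu$-stable, if $\nu<2$)}.
\]
The first is the error of the continuous time MLE, and the second comes from the jumps of the drift. To see where the third comes from, note that the smallest of $N$ independent draws from the stationary law has order $N^{-1/\nu}$. By itself it moves the empirical mean of $1/X$ by $N^{1/\nu-1}$. The theorem has three consequences.
\begin{itemize}
\item The central limit theorem of~\cite{MN} holds on all grids with $T_N\Delta_N\to0$ if and only if $a_0\ge\frac23\sigma_0^2$ (Corollary~\ref{cor:43}). So the assumption $a_0>\sigma_0^2$ can be weakened, but not down to the continuous time assumption $a_0>\frac12\sigma_0^2$.
\item If the drift has a jump, the central limit theorem holds on a given sequence of grids, with lags $\delta_i$, if and only if $\sum_i\delta_i^{3/2}=o(T_N^{1/2})$ and $\sum_i\delta_i^{\nu}=o(T_N^{\nu/2})$ (Corollary~\ref{cor:iff}). For the standard CIR process with known $\sigma_0$ and $1<\nu<2$, the second condition alone is necessary and sufficient for the estimator of~\cite{BAK}.
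\item If the drift has a jump, no choice of horizon and lags gives an error of smaller order than $N^{-\min(1/4,\,1-1/\nu)}$, and this order is attained (Corollary~\ref{cor:design}).
\end{itemize}

In~\cite{MN} the likelihood is rewritten with the It\^o-Tanaka formula before it is discretized, following an idea of~\cite{BAK}, in order to need fewer negative moments. We treat this estimator together with the direct discretization. The critical index is $4/3$ for both, and only the stable law differs. Our lower bounds concern these two estimators and not the statistical experiment; see Remark~\ref{rem:trim}.

Stable limits are known for drift estimators of CIR models driven by stable noise~\cite{LiMa}. Here the noise is Brownian and the heavy tails are created by sampling. We follow the classical route to stable laws through a Poisson limit for the large summands~\cite{DR,Davis}. The main work is to show that very small observations do not cluster, although the mesh vanishes, the lags are arbitrary and the transition density is unknown. That a level is crossed during a short lag $t$ with probability of order $\sqrt t$ is familiar from local time estimation~\cite{LP18,Maz}. We obtain the constant from a variational formula.

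\paragraph{Outline.} Section~\ref{sec:model} states the assumptions and Section~\ref{sec:cont} recalls the continuous time MLE. Section~\ref{sec:disc} contains the results and the main steps of their proofs. Section~\ref{sec:ex} works out an example. Appendix~\ref{app:process} establishes the estimates on the process that the proofs in Appendix~\ref{app:proofs} require.

\section{The setting: model and assumptions}\label{sec:model}

\subsection{The model}

Fix $d\ge0$ and $0=r_0<r_1<\dots<r_d<r_{d+1}=\infty$, and set $I_j=[r_j,r_{j+1})$. We write \eqref{eq:sde} as $\mathrm{d}X_t=\beta(X_t)\vd t+s(X_t)\vd B_t$, where $B$ is an $(\mathcal F_t)$-Brownian motion and
\[
\beta(x)=a_j-b_jx,\qquad s(x)=\sigma_jx^{\gamma_j}\qquad\text{for }x\in I_j ,
\]
with $\sigma_j>0$ and $\gamma_j\in[0,1]$. The $r_j$ and $\gamma_j$ are known. The parameter of interest is the column vector $\theta_\star=(a_j,b_j)_{j=0}^d$. Our standing assumption is
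\begin{enumerate}[(A)]
\item $\gamma_0=1/2$, $\nu>1$, $b_d>0$, the stationary law $\mu$ has a finite fourth moment, and $X_0\sim\mu$.
\end{enumerate}
Under the first three conditions $X$ is an ergodic diffusion on $(0,\infty)$~\cite[Appendix~A]{MN}. The fourth moment is automatically finite if $\gamma_d<1$. If $\gamma_d=1$, it is the moment of order $2+2\gamma_d$ already required in~\cite{MN}. The case $d=0$ is the standard CIR process.

\subsection{The stationary density and the jumps at the thresholds}

We also write $\mu(x)$ for the stationary density, and $\mu(f)=\int f\vd\mu$. The function $\rho:=s^2\mu/2$ is continuous and satisfies $\rho'=\beta\mu$. With $c:=\sigma_0^2/2$, so that $a_0=c\nu$, there is a constant $\mu_0>0$ such that
\begin{equation}\label{eq:mu}
\mu(x)=\mu_0\,x^{\nu-1}e^{-b_0x/c},\qquad x\in I_0 .
\end{equation}

For $1\le k\le d$ let $H_k=\ind_{[r_k,\infty)}$ and $[f]_k=f(r_k)-f(r_k-)$, and put $f^{\circ}=f-\sum_k[f]_kH_k$. Let $\mathcal C$ be the class of functions $f$ for which $f^\circ$ is Lipschitz on $(0,\infty)$. Then $\beta\in\mathcal C$ and $\mathcal C\subset L^4(\mu)$. The bias will be expressed through the linear functional
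\begin{equation}\label{eq:bias}
\fb(f):=-\sum_{k=1}^d\kappa_k[\beta]_k[f]_k,\qquad
\kappa_k:=\frac{4\sqrt2\,\rho(r_k)}{3\sqrt\pi\,\big(s(r_k-)+s(r_k)\big)},
\end{equation}
which acts componentwise on vector valued functions.

\section{The benchmark: continuous time observations}\label{sec:cont}

Let $\phi_j(x)=x^{-2\gamma_j}\ind_{I_j}(x)\,(1,-x)^\top$, and stack these vectors into $\phi(x)\in\R^{2d+2}$. Let $Q(x)$ be the block diagonal matrix with blocks $\phi_j(x)(1,-x)$, so that $Q\theta_\star=\beta\phi$. The MLE from the trajectory on $[0,T]$ is
\[
\theta_T=\Big(\int_0^TQ(X_t)\vd t\Big)^{-1}\int_0^T\phi(X_t)\vd X_t
=\theta_\star+\Big(\int_0^TQ(X_t)\vd t\Big)^{-1}W_T,
\]
where $W_T:=\int_0^T(s\phi)(X_t)\vd B_t$. Under (A) the matrix $\mu(Q)$ is finite and positive definite. Call its inverse $\Gamma$, with blocks $\Gamma_j$. The ergodic theorem and the martingale central limit theorem give $W_T/\sqrt T\to Z$ in law, where $Z$ is centered Gaussian with independent blocks of covariance $\sigma_j^2\Gamma_j^{-1}$. Hence $\sqrt T(\theta_T-\theta_\star)$ converges in law to $\mathbf N:=\Gamma Z$. This convergence is also stable in the sense of R\'enyi~\cite[Theorem~3.5]{MN}, a notion unrelated to the stable laws below.

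\section{Estimation from discrete observations}\label{sec:disc}

For each $N$ the process is observed at deterministic times $0=t_0<\dots<t_N=T_N$, with lags $\delta_i=t_{i+1}-t_i$ and $\Delta_N=\max_i\delta_i$. We assume that
\begin{equation}\label{eq:grid}
T_N\to\infty\qquad\text{and}\qquad\Delta_N\to0 .
\end{equation}
We abbreviate $T=T_N$ and set $\bX_t=X_{t_i}$ for $t\in[t_i,t_{i+1})$. Integrals of $f(\bX_t)$ against $\mathrm dt$ or $\mathrm dX_t$ are then finite sums computed from the data.

\subsection{The two estimators}

For $\ell\in\{\Eu,\IT\}$ let
\[
\theta_N^{(\ell)}=\Big(\int_0^TQ(\bX_t)\vd t\Big)^{-1}M_N^{(\ell)} .
\]
The matrix is invertible with probability tending to one, and the estimator is defined arbitrarily otherwise. The direct, or Euler, discretization is $M_N^{(\Eu)}=\int_0^T\phi(\bX_t)\vd X_t$.

For the second one, let $G_j$ be a primitive of $\phi_j^\circ$, and let $\phi_j'$ be the derivative of $\phi_j$ away from the thresholds. The It\^o-Tanaka formula gives
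\begin{equation}\label{eq:IT}
\int_0^T\phi_j(X_t)\vd X_t=G_j(X_T)-G_j(X_0)-\frac{\sigma_j^2}{2}\int_0^TX_t^{2\gamma_j}\phi_j'(X_t)\vd t+\sum_{k=1}^d[\phi_j]_k\int_0^TH_k(X_t)\vd X_t .
\end{equation}
The $j$-th block of $M_N^{(\IT)}$ is the right-hand side of \eqref{eq:IT} with $X_t$ replaced by $\bX_t$ in the integrands and $\sigma_j^2$ replaced by
\begin{equation}\label{eq:sigma}
\hat\sigma_j^2=\frac{2F_j(X_T)-2F_j(X_0)-2\int_0^Tf_j(\bX_t)\vd X_t}{\int_0^T\bX_t^{2\gamma_j}\ind_{I_j}(\bX_t)\vd t},
\qquad f_j(x)=(x\wedge r_{j+1}-r_j)^+,\quad F_j'=f_j .
\end{equation}
In vector notation, $\theta_N^{(\IT)}$ and $\hat\sigma_j$ are the estimators of~\cite[Section~4.1]{MN}.\footnote{For $j=0$, formula \eqref{eq:IT} gives the bounded end point term called $\mathfrak f_0$ in~\cite{MN} the opposite sign. Adding a bounded term to $M_N^{(\IT)}$ affects none of our results.} If $d=0$ and the true $\sigma_0$ is used, $\theta_N^{(\IT)}$ is the estimator of~\cite{BAK}. The property under study is
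\begin{equation}\label{eq:clt}
\sqrt{T_N}\,\big(\theta_N^{(\ell)}-\theta_\star\big)\law\mathbf N .
\end{equation}

\subsection{Limit laws: high frequency - long time}

The grid enters through the quantities
\[
v_N:=\sum_{i}\delta_i^{3/2},\qquad u_N:=\Big(\sum_{i}\delta_i^{\nu}\Big)^{1/\nu},\qquad D_N:=\sqrt{T_N}+v_N+u_N .
\]
If $\nu\ge3/2$, then $u_N\le v_N^{2/3}=o(D_N)$. Let $\mathcal G$ have the Gamma law with shape $\nu$ and scale $1$, and set
\[
V^{(\IT)}=c\,(1-\nu),\qquad V^{(\Eu)}=c\,(\mathcal G-\nu).
\]
For $1<\nu<2$ define the law of $S^{(\ell)}$ by
\begin{equation}\label{eq:S}
\E\big[e^{\ii\omega S^{(\ell)}}\big]=\exp\Big(\mu_0\int_0^\infty\E\big[e^{\ii\omega zV^{(\ell)}}-1-\ii\omega zV^{(\ell)}\big]\frac{\mathrm dz}{z^{1+\nu}}\Big),\qquad\omega\in\R .
\end{equation}
This is a centered, non-degenerate $\nu$-stable law, so it has a density and infinite variance. The variable $S^{(\IT)}$ is totally skewed to the left, while $S^{(\Eu)}$ has two heavy tails. For $\nu\ge2$ put $S^{(\ell)}=0$. Finally, let $\be$ be the first basis vector of $\R^{2d+2}$.

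\begin{theorem}\label{thm:main}
Assume {\rm(A)}, \eqref{eq:grid} and $(\sqrt{T_N},v_N,u_N)/D_N\to(p,q,w)$. For $\ell\in\{\Eu,\IT\}$,
\[
\Big(\sqrt{T_N}\,(\theta_{T_N}-\theta_\star),\ \frac{T_N}{D_N}\big(\theta_N^{(\ell)}-\theta_{T_N}\big)\Big)\law\Big(\mathbf N,\ q\,\Gamma\fb(\phi)+w\,S^{(\ell)}\,\Gamma\be\Big),
\]
where $S^{(\ell)}$ is independent of $\mathbf N$. In particular,
\begin{equation}\label{eq:limit}
\frac{T_N}{D_N}\big(\theta_N^{(\ell)}-\theta_\star\big)\law p\,\mathbf N+q\,\Gamma\fb(\phi)+w\,S^{(\ell)}\,\Gamma\be .
\end{equation}
The same holds if the true $\sigma_j$ are used in $\theta_N^{(\IT)}$. In that case, if $d=0$ and $\nu<2$, the statement for $\ell=\IT$ also holds with $v_N$ replaced by $0$ throughout.
\end{theorem}

Every sequence of grids has a subsequence along which the limits $p,q,w$ exist, so the theorem describes all grids satisfying \eqref{eq:grid}. The stable term affects only the estimators of $a_0$ and $b_0$. The vectors $(1,-r_j)$ and $(1,-r_{j+1})$ are linearly independent, so $\fb(\phi)\ne0$ exactly when $\beta$ has a jump.

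\begin{cor}\label{cor:iff}
Assume {\rm(A)} and \eqref{eq:grid}, and let $\ell\in\{\Eu,\IT\}$.
\begin{enumerate}[(a)]
\item If $v_N+u_N=o(\sqrt{T_N})$, then $\sqrt{T_N}(\theta_N^{(\ell)}-\theta_{T_N})\to0$ in probability, and \eqref{eq:clt} holds, also in the sense of R\'enyi.
\item Suppose that $\beta$ has a jump or that $T_N\Delta_N\to0$. Then \eqref{eq:clt} implies $v_N+u_N=o(\sqrt{T_N})$.
\item Let $d=0$, $\nu<2$ and $\ell=\IT$, and let the true $\sigma_0$ be used. Then \eqref{eq:clt} holds if and only if $u_N=o(\sqrt{T_N})$. For equal lags this reads $T_N^{2-\nu}\Delta_N^{2\nu-2}\to0$.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:43}
Assume {\rm(A)} and let $\ell\in\{\Eu,\IT\}$.
\begin{enumerate}[(a)]
\item If $\nu\ge4/3$, then \eqref{eq:clt} holds whenever $T_N\to\infty$ and $T_N\Delta_N\to0$.
\item If $\nu<4/3$, take equal lags and $T_N=N^\tau$ with $2-2/\nu<\tau<1/2$. Then $T_N\Delta_N\to0$, but
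\[
N^{1-1/\nu}\big(\theta_N^{(\ell)}-\theta_\star\big)\law S^{(\ell)}\,\Gamma\be ,
\]
and the absolute error on $a_0$, multiplied by $\sqrt{T_N}$, tends to infinity in probability.
\end{enumerate}
\end{cor}

\begin{cor}\label{cor:design}
Assume {\rm(A)} and that $\beta$ has a jump, and let $\ell\in\{\Eu,\IT\}$. For all grids satisfying \eqref{eq:grid} and every sequence $\epsilon_N\to0$,
\[
\Pb\Big(|\theta_N^{(\ell)}-\theta_\star|\le\epsilon_N\,N^{-\min(1/4,\,1-1/\nu)}\Big)\to0 .
\]
With equal lags and $T_N=\sqrt N$, the error is $O_\Pb(N^{-\min(1/4,\,1-1/\nu)})$.
\end{cor}

\begin{remark}[Removing the stable term]\label{rem:trim}
Replace $\phi(X_{t_i})$ by $\phi(X_{t_i}\vee\delta_i)$ in both the matrix and the vector that define $\theta_N^{(\Eu)}$. Theorem~\ref{thm:main} then holds with $u_N$ replaced by $0$, as shown at the end of Section~\ref{sec:proofmain}. This is in line with~\cite{Ning}, where the CIR score is recovered from the sample after a cutoff near zero.
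\end{remark}

\begin{remark}[Crossing probabilities]
Proposition~4.11 of~\cite{MN} bounds the probability of leaving a regime within time $t$ by a multiple of $t^{k/2}$, for every $k\ge1$. Lemma~\ref{lem:cross} shows that this can hold only for $k=1$. Our proofs use none of the discrete time results of~\cite{MN}.
\end{remark}

\subsection{Main steps of the proofs}\label{sec:steps}

From now on (A) and \eqref{eq:grid} are in force, and $N$ is large enough that $\Delta_N\le1\le T$. Write
\[
R_N(f):=\int_0^T\big(f(\bX_t)-f(X_t)\big)\vd t .
\]
The first lemma handles everything except the singularity of $\phi$ at the origin.

\begin{lemma}\label{lem:regular}
\begin{enumerate}[(a)]
\item $R_N(f)=\oP(T)$ if $f\in L^1(\mu)$, and $R_N(f)=\oP(\sqrt T)$ if $f\in L^2(\mu)$.
\item If $f\in\mathcal C$, then $\int_0^T(f(\bX_t)-f(X_t))s(X_t)\vd B_t=\oP(\sqrt T)$.
\item If $f\in\mathcal C$, each of the integrals
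\[
\int_0^T\big(f(\bX_t)-f(X_t)\big)\beta(X_t)\vd t,\qquad\int_0^Tf(\bX_t)\big(\beta(X_t)-\beta(\bX_t)\big)\vd t
\]
equals $v_N\fb(f)+\oP(\sqrt T+v_N)$.
\end{enumerate}
\end{lemma}

To isolate the singularity, let $r_*=\min(r_1,1)/2$, take $\varepsilon\in(0,r_*]$ and put $g_\varepsilon(x)=(1/x-1/\varepsilon)^+$. The components of $\phi-g_\varepsilon\be$ belong to $\mathcal C$. The singular parts of the two estimation errors will be
\[
K_{N,\varepsilon}^{(\IT)}=c(1-\nu)R_N(g_\varepsilon),\qquad K_{N,\varepsilon}^{(\Eu)}=\int_0^Tg_\varepsilon(\bX_t)s(X_t)\vd B_t .
\]
We compare them with a sum over the very small observations only. Set
\[
\eta_i=\frac{\delta_i}{\varepsilon D_N},\qquad A_i=\{X_{t_i}\le\eta_i\},\qquad
J_{N,\varepsilon}^{(\ell)}=\sum_i\frac{\delta_i}{D_NX_{t_i}}\,V_i^{(\ell)}\,\ind_{A_i},
\]
where $V_i^{(\IT)}=c(1-\nu)$ and $V_i^{(\Eu)}=\delta_i^{-1}\int_{t_i}^{t_{i+1}}s(X_t)\vd B_t$.

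Let $\alpha=\nu$ if $\nu<2$ and $\alpha=3/2$ otherwise, so that $1<\alpha<2$ and $\alpha\le\nu$. The next two propositions use only the following properties of $D_N$, which hold in every case of Theorem~\ref{thm:main}:
\begin{equation}\label{eq:D}
D_N\ge\sqrt T,\qquad\sum_i\delta_i^\alpha\le D_N^\alpha,\qquad u_N/D_N\to w .
\end{equation}

\begin{prop}\label{prop:trunc}
Under \eqref{eq:D} there is a constant $C$, independent of $\varepsilon$, such that
\[
\limsup_{N\to\infty}\E\Big|D_N^{-1}K_{N,\varepsilon}^{(\ell)}-\big(J_{N,\varepsilon}^{(\ell)}-\E J_{N,\varepsilon}^{(\ell)}\big)\Big|\le C\big(\varepsilon^{2-\alpha}+\varepsilon^{\alpha-1}\big)^{1/2}.
\]
\end{prop}

\begin{prop}\label{prop:poisson}
Under \eqref{eq:D} and for fixed $\varepsilon$, the pair $(W_T/\sqrt T,\ J_{N,\varepsilon}^{(\ell)}-\E J_{N,\varepsilon}^{(\ell)})$ converges in law to $(Z,S_\varepsilon^{(\ell)})$, where $S_\varepsilon^{(\ell)}$ is independent of $Z$ and
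\[
\E\big[e^{\ii\omega S_\varepsilon^{(\ell)}}\big]=\exp\Big(\mu_0w^\nu\int_\varepsilon^\infty\E\big[e^{\ii\omega zV^{(\ell)}}-1-\ii\omega zV^{(\ell)}\big]\frac{\mathrm dz}{z^{1+\nu}}\Big).
\]
\end{prop}

\section{An explicit example}\label{sec:ex}

Consider the stationary solution of
\[
\mathrm dX_t=\Big(\tfrac65\,\ind_{\{X_t<1\}}+(1-X_t)\ind_{\{X_t\ge1\}}\Big)\vd t+\sqrt{2X_t}\vd B_t .
\]
Here $\nu=6/5$. The stationary density is $\frac6{11}x^{1/5}$ on $(0,1)$ and $\frac6{11}e^{1-x}$ on $[1,\infty)$. The first coordinates of $\Gamma\be$ and $\Gamma\fb(\phi)$ are $66/125$ and $24/(125\sqrt\pi)$. Take equal lags and $T_N=N^\tau$ with $0<\tau<1$. Theorem~\ref{thm:main} gives the following behavior for the error on $a_0$, with independent summands.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{ccc}
\hline
\text{horizon}&\text{normalization}&\text{limit in law}\\\hline
\tau<1/3&N^{\tau/2}&\mathcal N(0,\frac{132}{125})\\
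\tau=1/3&N^{1/6}&\mathcal N(0,\frac{132}{125})+\frac{66}{125}S^{(\ell)}\\
1/3<\tau<2/3&N^{1/6}&\frac{66}{125}S^{(\ell)}\\
\tau=2/3&N^{1/6}&\frac{66}{125}S^{(\ell)}+\frac{24}{125\sqrt\pi}\\
\tau>2/3&N^{(1-\tau)/2}&\frac{24}{125\sqrt\pi}\\\hline
\end{array}
\]
The condition $T_N\Delta_N\to0$ means $\tau<1/2$. For $1/3<\tau<1/2$ it is satisfied and the continuous time MLE is asymptotically normal. Nevertheless, any confidence interval for $a_0$ of length $O_\Pb(T_N^{-1/2})$ centered at the discretized MLE has coverage tending to zero.

\appendix

\section{Appendix: Estimates for the process}\label{app:process}

Constants $C$ depend only on the model and on the fixed functions in a statement, unless we say otherwise. In particular they do not depend on $N$ or $\varepsilon$. We denote the transition semigroup by $(P_t)$, and the inner product and norm of $L^2(\mu)$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

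\subsection{Reversibility and spectral gap}

The generator of $X$ is $\mu^{-1}(\rho f')'$, and the scale density $1/\rho$ is integrable neither at $0$ nor at $\infty$. Hence $P_t$ is self-adjoint on $L^2(\mu)$, with Dirichlet form $\mathcal D(f)=\int\rho f'^2\vd x$. The domain of $\mathcal D$ consists of all locally absolutely continuous $f\in L^2(\mu)$ with $\mathcal D(f)<\infty$; see~\cite[Section~2.2.3]{CF}.

\begin{lemma}\label{lem:gap}
There is $\lambda_*>0$ such that $\|P_tf-\mu(f)\|\le e^{-\lambda_*t}\|f\|$ for all $f\in L^2(\mu)$ and $t\ge0$.
\end{lemma}

\begin{proof}
The claim is equivalent to a Poincar\'e inequality for $\mathcal D$. By Muckenhoupt's criterion~\cite{Muck}, it suffices that
\[
\sup_{x<1}\ \mu((0,x])\int_x^1\frac{\mathrm dy}{\rho(y)}<\infty\qquad\text{and}\qquad\sup_{x>1}\ \mu([x,\infty))\int_1^x\frac{\mathrm dy}{\rho(y)}<\infty .
\]
By \eqref{eq:mu} the first product is $O(x)$ near $0$. For the second, choose $R>1$ with $\beta(x)\le-b_dx/2$ for $x\ge R$. Since $\rho'=\beta\mu$, the function $\rho$ decreases on $[R,\infty)$, so $\int_R^x\rho^{-1}\le x/\rho(x)$ there. Moreover $\rho(x)\ge-\int_x^\infty\beta\vd\mu\ge\frac12b_dx\,\mu([x,\infty))$ for $x\ge R$.
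\end{proof}

\subsection{Behavior near the origin}

\begin{lemma}\label{lem:origin}
\begin{enumerate}[(a)]
\item For all $x,t>0$ and $0<\eta\le r_*$,
\[
\Pb_x(X_t\le\eta)\le C\Big(\frac{\eta}{\eta+(t\wedge1)}\Big)^{\nu}.
\]
\item For $x\le r_*$ and $t\le1$, we have $\E_x\int_0^ts(X_u)^2\vd u\le C(xt+t^2)$ and $\E_x|\beta(X_t)-\beta(x)|\le C\sqrt t$.
\item As $t\to0$ and $x/t\to0$, the law of $t^{-1}\int_0^ts(X_u)\vd B_u$ under $\Pb_x$ converges to that of $c(\mathcal G-\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We localize the Laplace transform of the CIR process. For $\lambda>0$ and $t\le1$ set
\[
\Lambda_t=\frac{\lambda e^{-b_0t}}{1+c\lambda\int_0^te^{-b_0u}\vd u},\qquad
F(t,x)=\Big(\frac{\Lambda_te^{b_0t}}{\lambda}\Big)^{\nu}e^{-\Lambda_tx}.
\]
Then $F(0,x)=e^{-\lambda x}$ and $\partial_tF=cx\,\partial_x^2F+(a_0-b_0x)\partial_xF$. For $x\ge r_*$,
\[
|F|+|\partial_xF|\le C\lambda^{-\nu}\sup_{y>0}\,(1+y)y^\nu e^{-yr_*}\le C\lambda^{-\nu}.
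\]
Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,r_*]$ and to $0$ on $[3r_*/2,\infty)$. Its support lies in $I_0$. By It\^o's formula, the drift of $u\mapsto\chi(X_u)F(t-u,X_u)$ is $cx(\chi''F+2\chi'\partial_xF)+\beta\chi'F$, evaluated at $(t-u,X_u)$. This is bounded by $C\lambda^{-\nu}$, and the martingale part has a bounded integrand. Therefore
\begin{equation}\label{eq:laplace}
\big|\E_x[\chi(X_t)e^{-\lambda X_t}]-\chi(x)F(t,x)\big|\le C\lambda^{-\nu},\qquad x>0,\ t\le1 .
\end{equation}
Since $F(t,x)\le C(1+\lambda t)^{-\nu}$, the choice $\lambda=1/\eta$ proves (a) for $t\le1$. The Markov property extends it to $t>1$.

(b) We have $|\beta(y)|\le C(1+y)$ and $s(y)^2\le C(y+y^2)$. It\^o's formula, localization and Gronwall's lemma give $\E_x[X_t+X_t^2]\le C(x+t)$. This proves the first bound, and then $\E_x|X_t-x|\le C\sqrt t$. As $x\le r_1/2$, we have $|\beta(y)-\beta(x)|\le C|y-x|$ for all $y>0$, and the second bound follows.

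(c) Fix $z>0$ and take $\lambda=z/(ct)$. Then $F(t,x)\to(1+z)^{-\nu}$, and removing $\chi$ from the expectation in \eqref{eq:laplace} costs at most $e^{-\lambda r_*}\to0$. So $X_t/(ct)\to\mathcal G$ in law. By (b), $t^{-1}\int_0^t\beta(X_u)\vd u\to a_0=c\nu$ in probability. It remains to write $\int_0^ts(X_u)\vd B_u=X_t-x-\int_0^t\beta(X_u)\vd u$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $\varepsilon\le r_*$, and let $h,\tilde h$ be bounded functions lying between $0$ and $x^{-1}\ind_{\{x\le\varepsilon\}}$. Then for all $t>0$,
\[
\big|\mathrm{Cov}\big(h(X_0),\tilde h(X_t)\big)\big|\le\Upsilon(t):=C\min\big(t^{\alpha-2},\,\varepsilon^{2\alpha-2}t^{-\alpha}\big),
\]
with $C$ independent of $h,\tilde h$. The function $\Upsilon$ is decreasing and $\int_0^\infty\Upsilon\le C\varepsilon^{\alpha-1}$.
\end{lemma}

\begin{proof}
By self-adjointness and the Cauchy-Schwarz inequality, it suffices to bound
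\[
c_h(t):=\|P_{t/2}h-\mu(h)\|^2\le\langle h,P_th\rangle .
\]
For $\eta\le r_*$ let $k_\eta(x)=x^{-1}\ind_{\{x\le\eta\}}=\eta^{-1}\ind_{\{x\le\eta\}}+\int_0^\eta z^{-2}\ind_{\{x\le z\}}\vd z$. For $t\le1$ and $z\le r_*$, Lemma~\ref{lem:origin}(a) gives $\Pb_x(X_t\le z)\le C(z/t)^\alpha$. Hence $\sup_xP_tk_\eta(x)\le C\eta^{\alpha-1}t^{-\alpha}$. Since $\mu(k_\eta)\le C\eta^{\alpha-1}$, we get
\[
\langle k_\eta,P_tk_\eta\rangle\le C\eta^{2\alpha-2}t^{-\alpha},\qquad t\le1 .
\]
For $\varepsilon\le t\le1$, take $\eta=\varepsilon$. For $t\ge1$, Lemma~\ref{lem:gap} gives $c_h(t)\le e^{-\lambda_*(t-1)}c_h(1)\le C\varepsilon^{2\alpha-2}t^{-\alpha}$. For $t\le\varepsilon$, split $h$ at the point $x=t$ to obtain
\[
c_h(t)\le2\langle k_t,P_tk_t\rangle+2\int_t^\varepsilon x^{-2}\mu(x)\vd x\le Ct^{\alpha-2}.
\]
The two expressions in $\Upsilon$ agree at $t=\varepsilon$, and the integral bound follows from $1<\alpha<2$.
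\end{proof}

\subsection{Behavior near the thresholds}

For $f,h\in L^2(\mu)$, reversibility gives
\[
\mathcal E_t(f,h):=\langle f,h-P_th\rangle=\tfrac12\E\big[(f(X_t)-f(X_0))(h(X_t)-h(X_0))\big].
\]

\begin{lemma}\label{lem:cross}
As $t\to0$, we have $\Pb(X_0<r_k\le X_t)\sim\frac32\kappa_k\sqrt t$ for $1\le k\le d$. For $f\in\mathcal C$,
\[
\mathcal E_t(f,\beta)=-\tfrac32\,\fb(f)\sqrt t+o(\sqrt t).
\]
\end{lemma}

\begin{proof}
Write $r=r_k$, $H=H_k$ and $s_\pm=s(r\pm)$. The probability in question is $\mathcal E_t(H,H)$. By the spectral theorem it is nondecreasing in $t$, and
\[
m(\lambda):=\lambda^2\int_0^\infty e^{-\lambda t}\mathcal E_t(H,H)\vd t=\min_f\big\{\mathcal D(f)+\lambda\|f-H\|^2\big\}.
\]
Indeed, both sides equal the integral of $z\mapsto\lambda z/(\lambda+z)$ against the spectral measure of $H$. Put $n_\pm=\sqrt{2\lambda}/s_\pm$, so that $\lambda\mu(r\pm)=\rho(r)n_\pm^2$. We claim that, as $\lambda\to\infty$,
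\begin{equation}\label{eq:m}
m(\lambda)\sim\rho(r)\min_{y\in\R}\big\{y^2n_-+(1-y)^2n_+\big\}=\frac{\rho(r)\sqrt{2\lambda}}{s_-+s_+}.
\end{equation}
For the upper bound, take $f(x)=ye^{-n_-(r-x)}$ for $x<r$ and $f(x)=1-(1-y)e^{-n_+(x-r)}$ for $x\ge r$. Rescale $x-r$ by $n_\pm$ and use dominated convergence, noting that $\rho$ and $\mu$ are bounded. For the lower bound, restrict both integrals to $(r-\epsilon,r+\epsilon)$. On each side of $r$, the functions $\rho$ and $\mu$ are at least $1-C\epsilon$ times their one-sided limits at $r$. Now use the elementary inequality
\[
\int_0^\epsilon(g'^2+n^2g^2)\ge g(0)^2\,n\tanh(n\epsilon)
\]
for $g=f(r-\cdot)$ and $g=1-f(r+\cdot)$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ proves \eqref{eq:m}.

Karamata's Tauberian theorem~\cite[Theorem~1.7.1$'$]{BGT} states that a nondecreasing function whose Laplace-Stieltjes transform is equivalent to $K\lambda^{-1/2}$ at infinity is equivalent to $2K\sqrt{t/\pi}$ at zero. Here the transform is $m(\lambda)/\lambda$, and the first claim follows from \eqref{eq:m}.

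For the second claim, write $f=f^\circ+\sum_k[f]_kH_k$, do the same for $\beta$, and expand. For $t\le1$ we have $\E(X_t-X_0)^2\le Ct$. So $\mathcal E_t(g,g)=O(t)$ for Lipschitz $g$, and by the Cauchy-Schwarz inequality every term containing $f^\circ$ or $\beta^\circ$ is $O(t^{3/4})$. For $k\ne l$, we have $0\le\mathcal E_t(H_k,H_l)\le\Pb(|X_t-X_0|\ge|r_k-r_l|)=O(t)$. Only the terms $[f]_k[\beta]_k\mathcal E_t(H_k,H_k)$ remain.
\end{proof}

\section{Appendix: Proofs}\label{app:proofs}

We first deduce the theorem and its corollaries from the three statements of Section~\ref{sec:steps}, and then prove those statements.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Set $U_N^{(\ell)}=M_N^{(\ell)}-\int_0^T(\beta\phi)(\bX_t)\vd t$, so that $\theta_N^{(\ell)}-\theta_\star=(\int_0^TQ(\bX_t)\vd t)^{-1}U_N^{(\ell)}$. By the ergodic theorem and Lemma~\ref{lem:regular}(a), the time averages of $Q(X_t)$ and of $Q(\bX_t)$ both converge in probability to $\Gamma^{-1}$. Since $W_T=O_\Pb(\sqrt T)$, it suffices to prove that
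\begin{equation}\label{eq:goal}
\Big(\frac{W_T}{\sqrt T},\ \frac{U_N^{(\ell)}-W_T}{D_N}\Big)\law\big(Z,\ q\,\fb(\phi)+wS^{(\ell)}\be\big).
\end{equation}
We show that for each fixed $\varepsilon$,
\begin{equation}\label{eq:decomp}
U_N^{(\ell)}-W_T=v_N\fb(\phi)+\big(K_{N,\varepsilon}^{(\ell)}+K'_{N,\varepsilon}\big)\be+\oP(\sqrt T+v_N),
\end{equation}
with a remainder satisfying $\E|K'_{N,\varepsilon}|\le C\varepsilon^{(\alpha-1)/2}(\sqrt T+v_N)$.

\paragraph{The volatility estimator.} Applying It\^o's formula to $F_j$ in \eqref{eq:sigma} gives
\[
(\hat\sigma_j^2-\sigma_j^2)\int_0^T\bX_t^{2\gamma_j}\ind_{I_j}(\bX_t)\vd t=-2\int_0^T\big(f_j(\bX_t)-f_j(X_t)\big)\vd X_t-R_N(s^2\ind_{I_j}).
\]
The function $f_j$ is Lipschitz, so $\fb(f_j)=0$, and $s^2\in L^2(\mu)$. By Lemma~\ref{lem:regular} the right-hand side is $\oP(\sqrt T+v_N)$. The integral on the left, divided by $T$, has a positive limit in probability. Thus $T(\hat\sigma_j^2-\sigma_j^2)=\oP(\sqrt T+v_N)$. As $x^{2\gamma_j}\phi_j'\in L^1(\mu)$, replacing $\hat\sigma_j$ by $\sigma_j$ changes $M_N^{(\IT)}$ by $\oP(\sqrt T+v_N)$.

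\paragraph{The case $\ell=\IT$.} We may now use the true $\sigma_j$. With $\psi=\frac12s^2\phi'+\beta\phi$, formula \eqref{eq:IT} gives
\[
U_N^{(\IT)}-W_T=-R_N(\psi)+\sum_{k=1}^d[\phi]_k\int_0^T\big(H_k(\bX_t)-H_k(X_t)\big)\vd X_t .
\]
By Lemma~\ref{lem:regular}(b) and (c), the sum is $v_N\fb(\phi)+\oP(\sqrt T+v_N)$. The first component of $\psi$ is $(c(\nu-1)/x-b_0)\ind_{I_0}$, so $\psi-c(\nu-1)g_\varepsilon\be$ is $O(1+x^2)$ and belongs to $L^2(\mu)$. Hence $-R_N(\psi)=K_{N,\varepsilon}^{(\IT)}\be+\oP(\sqrt T)$, and \eqref{eq:decomp} holds with $K'_{N,\varepsilon}=0$. If $d=0$ and the true $\sigma_0$ is used, the sum is empty and \eqref{eq:decomp} holds with $0$ in place of $v_N$.

\paragraph{The case $\ell=\Eu$.} Here
\[
U_N^{(\Eu)}-W_T=\int_0^T\big(\phi(\bX_t)-\phi(X_t)\big)s(X_t)\vd B_t+\int_0^T\phi(\bX_t)\big(\beta(X_t)-\beta(\bX_t)\big)\vd t .
\]
Apply Lemma~\ref{lem:regular}(b) and (c) to $\phi-g_\varepsilon\be$, which has the same jumps as $\phi$. This gives \eqref{eq:decomp} with
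\[
K'_{N,\varepsilon}=\int_0^Tg_\varepsilon(\bX_t)\big(\beta(X_t)-\beta(\bX_t)\big)\vd t-\int_0^T(g_\varepsilon s)(X_t)\vd B_t .
\]
By Lemma~\ref{lem:origin}(b), the first integral has $L^1$ norm at most $C\mu(g_\varepsilon)v_N\le C\varepsilon^{\alpha-1}v_N$. The second has variance $T\mu(g_\varepsilon^2s^2)\le CT\varepsilon^{\alpha-1}$.

\paragraph{Passing to the limit.} By \eqref{eq:decomp} and Proposition~\ref{prop:trunc}, for every $\epsilon'>0$,
\[
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\Pb\Big(\Big|\frac{U_N^{(\ell)}-W_T}{D_N}-q\,\fb(\phi)-\big(J_{N,\varepsilon}^{(\ell)}-\E J_{N,\varepsilon}^{(\ell)}\big)\be\Big|>\epsilon'\Big)=0 .
\]
Moreover $S_\varepsilon^{(\ell)}\to wS^{(\ell)}$ in law as $\varepsilon\to0$. For $\nu<2$ this follows from \eqref{eq:S} by dominated convergence, and for $\nu\ge2$ it holds because $w=0$. Proposition~\ref{prop:poisson} and the approximation theorem~\cite[Theorem~3.2]{Bil} now give \eqref{eq:goal}.\qed

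\paragraph{The estimator of Remark~\ref{rem:trim}.} The modification changes $\int_0^TQ(\bX_t)\vd t$ by $O(T\Delta_N^{\nu-1})$ in $L^1$. Once $\Delta_N\le\varepsilon$, its only effect in the case $\ell=\Eu$ above is to replace $g_\varepsilon(X_{t_i})$ by the smaller quantity $g_\varepsilon(X_{t_i}\vee\delta_i)$. So the bound on $K'_{N,\varepsilon}$ still holds. Since $(x\delta_i+\delta_i^2)/(x\vee\delta_i)^2\le2\delta_i/x$, Lemma~\ref{lem:origin}(b) bounds the variance of the modified $K_{N,\varepsilon}^{(\Eu)}$ by $CT\varepsilon^{\alpha-1}$. Letting $\varepsilon\to0$ in \eqref{eq:decomp} leaves $v_N\fb(\phi)+\oP(\sqrt T+v_N)$, as claimed.

\subsection{Proof of the corollaries}

It suffices to argue along subsequences for which $(p,q,w)$ exists. Note that $p+q+w=1$ and that the first coordinate of $\Gamma\be$ is positive. If $p+w>0$, the first coordinate of the limit in \eqref{eq:limit} therefore has a density. So this limit is almost surely nonzero, unless $q=1$ and $\beta$ is continuous.

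\paragraph{Corollary~\ref{cor:iff}.} Part (a) is the case $(p,q,w)=(1,0,0)$ of the theorem. For (b), note that $v_N\le T\sqrt{\Delta_N}$. The hypothesis thus ensures that $\fb(\phi)\ne0$ or $q=0$, so the limit in \eqref{eq:limit} is nonzero. If \eqref{eq:clt} holds, this excludes $p=0$. Dividing \eqref{eq:limit} by $p$, we find that $\mathbf N+(q/p)\Gamma\fb(\phi)+(w/p)S^{(\ell)}\Gamma\be$ has the law of $\mathbf N$. Finiteness of the variance forces $w=0$, and the mean then forces $q=0$. Part (c) follows in the same way from the last statement of the theorem. For equal lags, $(u_N/\sqrt T)^{2\nu}=T^{2-\nu}\Delta_N^{2\nu-2}$.

\paragraph{Corollary~\ref{cor:43}.} In both parts $v_N=o(\sqrt T)$. If $\nu\ge4/3$, then
\[
u_N\le\Big(\sum_i\delta_i^{4/3}\Big)^{3/4}\le\sqrt T\,(T\Delta_N)^{1/4}=o(\sqrt T),
\]
and Corollary~\ref{cor:iff}(a) applies. In (b) we have $T\Delta_N=N^{2\tau-1}\to0$, $T/u_N=N^{1-1/\nu}$ and $u_N/\sqrt T=N^{\tau/2-1+1/\nu}\to\infty$. So \eqref{eq:limit} holds with $(p,q,w)=(0,0,1)$, and the first coordinate of its limit has no atom at $0$.

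\paragraph{Corollary~\ref{cor:design}.} By Jensen's inequality,
\[
\frac{D_N}{T}\ge T^{-1/2}+(T/N)^{1/2}+N^{1/\nu-1}\ge2N^{-1/4}+N^{1/\nu-1},
\]
with equalities for equal lags and $T=\sqrt N$. Both claims follow from \eqref{eq:limit}, whose limit is almost surely nonzero.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}

If $f\in L^m(\mu)$ with $1\le m<\infty$, then $f(X_t)-f(X_0)\to0$ in $L^m(\Pb)$ as $t\to0$. This is clear for bounded continuous $f$, and it extends by density and stationarity. It proves the first half of (a). With It\^o's isometry and the fact that $f,s\in L^4(\mu)$, it also proves (b).

Let $Y_t$ be the integrand in the second half of (a), or either integrand in (c). The same observation shows that $\epsilon_N:=\sup_{t\le T}\E Y_t^2\to0$. The variable $Y_t$ depends only on the path on $[(t-1)^+,t]$. By the Markov property and Lemma~\ref{lem:gap},
\[
|\mathrm{Cov}(Y_t,Y_{t'})|\le\epsilon_N\,e^{-\lambda_*(|t-t'|-1)^+}.
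\]
Hence $\int_0^TY_t\vd t$ has variance $o(T)$. Its mean is zero in (a). For both integrals in (c), the mean is
\[
-\sum_i\int_0^{\delta_i}\mathcal E_t(f,\beta)\vd t=v_N\fb(f)+o(v_N),
\]
by Lemma~\ref{lem:cross}.\qed

\subsection{Proof of Proposition~\ref{prop:trunc}}

Take $N$ so large that $\eta_i\le\varepsilon$ for all $i$, and put $h_i=g_\varepsilon\ind_{(\eta_i,\infty)}$. Then
\begin{equation}\label{eq:split}
g_\varepsilon(X_{t_i})=h_i(X_{t_i})+X_{t_i}^{-1}\ind_{A_i}-\varepsilon^{-1}\ind_{A_i}.
\end{equation}
From \eqref{eq:mu} and \eqref{eq:D} we get
\begin{equation}\label{eq:sums}
\sum_i\Pb(A_i)\le C\sum_i\eta_i^\nu\le C\varepsilon^{-\nu},\qquad
\sum_i\delta_i^2\mu(h_i^2)\le C\sum_i\delta_i^2\eta_i^{\alpha-2}\le C\varepsilon^{2-\alpha}D_N^2 .
\end{equation}

\paragraph{The case $\ell=\Eu$.} We have $K_{N,\varepsilon}^{(\Eu)}=\sum_i\delta_iV_i^{(\Eu)}g_\varepsilon(X_{t_i})$, and we insert \eqref{eq:split}. The middle term gives $D_NJ_{N,\varepsilon}^{(\Eu)}$, which is centered. By Lemma~\ref{lem:origin}(b) and \eqref{eq:sums}, the last term contributes at most $C\varepsilon^{-1-\nu}=o(D_N)$ in $L^1$. The first term gives a sum of martingale differences, whose variance is at most
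\[
C\sum_i\int h_i(x)^2(x\delta_i+\delta_i^2)\,\mu(\mathrm dx)\le CT\varepsilon^{\alpha-1}+C\varepsilon^{2-\alpha}D_N^2 .
\]
The claim follows because $T\le D_N^2$.

\paragraph{The case $\ell=\IT$.} By stationarity,
\[
R_N(g_\varepsilon)=\sum_i\delta_i\big(g_\varepsilon(X_{t_i})-\mu(g_\varepsilon)\big)-\int_0^T\big(g_\varepsilon(X_t)-\mu(g_\varepsilon)\big)\vd t .
\]
By Lemma~\ref{lem:cov} applied to $g_\varepsilon\wedge n$, and Fatou's lemma, the integral has variance at most $2T\int_0^\infty\Upsilon\le CT\varepsilon^{\alpha-1}$. In the sum we insert \eqref{eq:split} and center each term. After multiplication by $c(1-\nu)$, the middle term gives $D_N(J_{N,\varepsilon}^{(\IT)}-\E J_{N,\varepsilon}^{(\IT)})$. The last term is again $o(D_N)$ in $L^1$. For the first term, since $\Upsilon$ decreases, we have $\sum_{i<k}\delta_i\Upsilon(t_k-t_i)\le\int_0^\infty\Upsilon$ for each $k$. Hence
\[
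\mathrm{Var}\Big(\sum_i\delta_ih_i(X_{t_i})\Big)\le\sum_i\delta_i^2\mu(h_i^2)+2T\int_0^\infty\Upsilon\le C\big(\varepsilon^{2-\alpha}+\varepsilon^{\alpha-1}\big)D_N^2 .
\]
This completes the proof.\qed

\subsection{Proof of the Poisson limit: Proposition~\ref{prop:poisson}}

We drop $\ell$ and $\varepsilon$ from the notation, and constants may now depend on $\varepsilon$. Put $n=\varepsilon D_N\to\infty$, so that $\eta_i=\delta_i/n$. Recall from \eqref{eq:sums} that $\sum_i\eta_i^\nu\le C$.

\subsubsection{Small observations do not cluster}

We show that for every fixed $L\ge1$,
\begin{equation}\label{eq:cluster}
\sum_{i<k,\ t_k-t_i\le L}\Pb(A_i\cap A_k)\to0 .
\end{equation}
By Lemma~\ref{lem:origin}(a), each term is at most $C_L\,\eta_i^\nu\eta_k^\nu(\eta_k+t_k-t_i)^{-\nu}$. We sum first over the index with the shorter lag.

If $\delta_i\le\delta_k$, then $\eta_i^\nu\le n^{-\nu}\delta_k^{\nu-1}\delta_i$. For fixed $k$,
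\[
\sum_{i<k}\delta_i(\eta_k+t_k-t_i)^{-\nu}\le\int_0^\infty(\eta_k+t)^{-\nu}\vd t=\frac{\eta_k^{1-\nu}}{\nu-1}.
\]
So these pairs contribute at most $C_L\,n^{-1}\sum_k\eta_k^\nu$.

If $\delta_k<\delta_i$, then $\eta_k^\nu\le n^{-\nu}\delta_i^{\nu-1}\delta_k$ and $t_{k+1}-t_i\le2(t_k-t_i)$. For fixed $i$,
\[
\sum_{k>i}\delta_k(t_{k+1}-t_i)^{-\nu}\le\int_{\delta_i}^\infty t^{-\nu}\vd t=\frac{\delta_i^{1-\nu}}{\nu-1}.
\]
So these pairs contribute at most $C_L\,n^{-\nu}\sum_i\eta_i^\nu$. This proves \eqref{eq:cluster}.

When $t_k-t_i>1$, Lemma~\ref{lem:origin}(a) gives $\Pb(A_i\cap A_k)\le C\eta_i^\nu\eta_k^\nu$. Together with \eqref{eq:cluster}, this yields
\begin{equation}\label{eq:count}
\E\Big[\Big(\sum_k\ind_{A_k}\Big)^2\Big]\le C .
\end{equation}

\subsubsection{Factorization of the characteristic function}

Fix $y\in\R^{2d+2}$ and $\omega\in\R$, on which constants may also depend, and let $\varsigma=\mathrm{Var}(y\cdot Z)$. Let $Y$ be the martingale $y\cdot W/\sqrt T$, stopped when its bracket reaches $\varsigma+1$. By the ergodic theorem, $\langle Y\rangle_T\to\varsigma$ in probability, and the probability of stopping before $T$ tends to zero. The process $\Xi_t=\exp(\ii Y_t+\langle Y\rangle_t/2)$ is a martingale, bounded uniformly in $N$. Set
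\[
\zeta_k=\Big(\exp\Big(\frac{\ii\omega\delta_kV_k}{D_NX_{t_k}}\Big)-1\Big)\ind_{A_k},\qquad
\Pi_k=\prod_{i<k}(1+\zeta_i),\qquad\Phi_k=\E[\Xi_{t_k}\Pi_k].
\]
Then $|\zeta_k|\le2\cdot\ind_{A_k}$, the variable $\Pi_k$ is $\mathcal F_{t_k}$-measurable with modulus one, and
\begin{equation}\label{eq:cf}
\E\big[e^{\ii y\cdot W_T/\sqrt T+\ii\omega J_N}\big]=e^{-\varsigma/2}\,\Phi_N+o(1).
\end{equation}
The martingale property gives $\Phi_{k+1}-\Phi_k=\E[\Xi_{t_{k+1}}\Pi_k\zeta_k]$. We claim that the errors $e_k:=\Phi_{k+1}-(1+\E\zeta_k)\Phi_k$ satisfy $\sum_k|e_k|\to0$.

Fix $L\ge1$. Let $k'$ be the largest index with $t_{k'}\le t_k-L$, or $k'=0$ if there is none. Then $t_k-t_{k'}\le L+1$, and
\begin{align*}
e_k={}&\E\big[(\Xi_{t_{k+1}}-\Xi_{t_{k'}})\Pi_k\zeta_k\big]+\E\big[\Xi_{t_{k'}}(\Pi_k-\Pi_{k'})\zeta_k\big]\\
&+\E\big[\Xi_{t_{k'}}\Pi_{k'}(\zeta_k-\E\zeta_k)\big]+(\Phi_{k'}-\Phi_k)\,\E\zeta_k .
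\end{align*}
For each of the four terms, we bound the sum over $k$ of its modulus.
\begin{enumerate}[(i)]
\item Let $O_N$ be the largest oscillation of $\Xi$ over subintervals of $[0,T]$ of length $L+2$. By the functional martingale central limit theorem, $(\Xi_{Tu})_{u\le1}$ is tight in the space of continuous paths. So $O_N\to0$ in probability, and in $L^2$ because it is bounded. The first sum is at most $2\,\E[O_N\sum_k\ind_{A_k}]$, which tends to zero by \eqref{eq:count}.
\item Since $|\Pi_k-\Pi_{k'}|\le2\sum_{k'\le i<k}\ind_{A_i}$, the second sum tends to zero by \eqref{eq:cluster}.
\item The third term vanishes if $t_k<L$, because then $\Xi_{t_{k'}}\Pi_{k'}=1$. Otherwise $t:=t_k-t_{k'}\ge L$. By the Markov property, $\E[\zeta_k\mid\mathcal F_{t_k}]=z_k(X_{t_k})$ for a function with $|z_k|\le2\cdot\ind_{(0,\eta_k]}$. Lemmas~\ref{lem:gap} and~\ref{lem:origin}(a) give
\[
\|P_tz_k-\mu(z_k)\|\le e^{-\lambda_*(L-1)}\|P_1z_k\|\le Ce^{-\lambda_*L}\eta_k^\nu .
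\]
So the third sum is at most $Ce^{-\lambda_*L}$, with $C$ independent of $L$.
\item We have $|\Phi_k-\Phi_{k'}|\le C\sum_{k'\le i<k}\eta_i^\nu\le C(L+1)n^{-\nu}$ and $\sum_k|\E\zeta_k|\le C$. So the fourth sum tends to zero.
\end{enumerate}
Letting $N\to\infty$ and then $L\to\infty$ proves the claim. Now $\Phi_0=1$, $|1+\E\zeta_k|\le1$ and $\sum_k|\E\zeta_k|^2\le Cn^{-\nu}$. It follows that
\begin{equation}\label{eq:prod}
\Phi_N=\prod_k(1+\E\zeta_k)+o(1)=\exp\Big(\sum_k\E\zeta_k\Big)+o(1).
\end{equation}

\subsubsection{Identification of the limit}

In $\E\zeta_k=\int_0^{\eta_k}z_k(x)\mu(x)\vd x$, substitute $x=\delta_k/(D_Nz)$. By \eqref{eq:mu},
\[
\E\zeta_k=\mu_0\Big(\frac{\delta_k}{D_N}\Big)^{\nu}\int_\varepsilon^\infty\E\big[e^{\ii\omega zV_k}-1\,\big|\,X_{t_k}=x\big]\,e^{-b_0x/c}\,\frac{\mathrm dz}{z^{1+\nu}} .
\]
For fixed $z$ we have $\delta_k\to0$ and $x/\delta_k=1/(D_Nz)\to0$, uniformly in $k$. So the conditional expectation tends to $\E[e^{\ii\omega zV}-1]$ uniformly in $k$. This is trivial for $\ell=\IT$ and follows from Lemma~\ref{lem:origin}(c) for $\ell=\Eu$. Since $\sum_k(\delta_k/D_N)^\nu\to w^\nu$, dominated convergence gives
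\[
\sum_k\E\zeta_k\to\mu_0w^\nu\int_\varepsilon^\infty\E\big[e^{\ii\omega zV}-1\big]\frac{\mathrm dz}{z^{1+\nu}} .
\]
In both cases $\E[V_k\mid\mathcal F_{t_k}]=\E V$, so the same substitution gives $\E J_N\to\mu_0w^\nu\,\E[V]\int_\varepsilon^\infty z^{-\nu}\vd z$. Combining these two limits with \eqref{eq:cf} and \eqref{eq:prod} proves the proposition.\qed

\end{document}
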